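# The BFGS method with backtracking can fail on smooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, it is proven that the global convergence of the BFGS method on convex functions is lost when the Wolfe line search is replaced by Armijo backtracking. For every Armijo constant, every fixed backtracking ratio and every dimension $n\ge195$, a convex $C^2$ function with bounded Hessian and bounded level sets is constructed on which the method, started with the identity matrix and unit trial steps, converges to a nonstationary point. No update is skipped and Powell's damping is never activated, so the damped method fails as well. In particular, the cautious update that allows Riemannian BFGS methods to dispense with differentiated retraction cannot simply be omitted for convex cost functions.

## 1 Introduction

The global convergence theory of the BFGS method rests on two results. Powell [Pow76] proved convergence for convex $C^2$ functions with bounded level sets, provided that the line search enforces both Wolfe conditions. Byrd and Nocedal [BN89] showed that backtracking suffices, provided that the function is uniformly convex. Later complexity analyses keep one of these two hypotheses: [DJYZ26] uses the Wolfe conditions and [Rod24] uses strong convexity. These results leave open the case of a convex function and a backtracking line search.

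This case is of particular interest on a Riemannian manifold, where the Wolfe curvature condition requires the derivative of the retraction [RW12, HGA15]. Huang, Absil and Gallivan [HAG18] remove that requirement by combining a weak line search with the cautious update of [LF01], which is skipped when the observed curvature is below a threshold. They justify the threshold by the nonconvex example of [Dai13]. It is natural to ask whether the threshold is needed for convex problems, and whether the widely used damping of [Pow78] could take its place. The absence of a global convergence proof for damping is noted in [GG18].

In this paper, both questions are answered by one example in $\mathbb R^{195}$. The function satisfies all the hypotheses of Powell's theorem, yet the BFGS method with fixed-ratio backtracking, damped or not, converges to a point that is not a minimizer. The earlier counterexamples for the BFGS method known to me use nonconvex functions [Dai02, Mas04, Dai13, Dia26] or nonsmooth ones [Xie26].

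The mechanism is as follows. A large eigenvalue of the Hessian approximation prevents motion along the gradient. It is used up as the iteration proceeds and must be replenished. A backtracking search sees the function rise at a rejected point, but the update does not. This permits a long zigzag of backtracked steps with almost no descent. The zigzag rebuilds eigenvalues of size about $T$, provided that an eigenvalue well below $T^{-2}$ is available. Such an eigenvalue is produced, at the expense of eigenvalues of size $T$, by steps that end on a steep upward slope. The two processes sustain each other as $T\to\infty$.

This paper is organized as follows. Section 2 presents notation, and Section 3 states the algorithm and the main theorem. Section 4 gives preliminaries. The iterates and the cost function are constructed in Sections 5 and 6 respectively. Conclusions are drawn in Section 7.

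## 2 Notation

The Euclidean inner product and norm are $a\cdot b$ and $|a|$, and $e_i$ denotes a coordinate vector. For iterates $x_k$, gradients $g_k$, step sizes $\alpha_k$ and Hessian approximations $B_k$, put
$$s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad h_k=g_k\cdot B_k^{-1}g_k,\quad D_k=-g_k\cdot s_k=\alpha_kh_k .$$
Note that $s_k\cdot B_ks_k=\alpha_kD_k$.

The line search parameters are $\sigma,\varrho\in(0,1)$. A step size is *admissible* if it lies in $\{1,\varrho,\varrho^2,\dots\}$. Two further constants are fixed:
$$\kappa\in(\sigma,\min\{1,\sigma/\varrho\}),\qquad \mu=(3-\sqrt5)/2>0.38 .$$
Thus $(1-\mu)^2=\mu$. The letters $c,C$ denote positive constants that depend only on $\sigma,\varrho,\kappa$, and $a\asymp b$ means $cb\le a\le Cb$.

## 3 BFGS Method with Backtracking

**Algorithm 1.** Given $x_0$ and a symmetric positive definite $B_0$, repeat while $g_k=\nabla f(x_k)\ne0$:

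1. Set $d_k=-B_k^{-1}g_k$.
2. Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest admissible $\alpha$ such that
$$f(x_k+\alpha d_k)\le f(x_k)+\sigma\alpha\,g_k\cdot d_k.\tag{1}$$
3. If $y_k\cdot s_k>0$, set $B_{k+1}=B_k-\dfrac{B_ks_ks_k^TB_k}{s_k\cdot B_ks_k}+\dfrac{y_ky_k^T}{y_k\cdot s_k}$. Otherwise set $B_{k+1}=B_k$.

**Theorem 3.1.** *Let $\sigma,\varrho\in(0,1)$ and $n\ge195$. There is a convex $f\in C^2(\mathbb R^n)$, with bounded Hessian and bounded level sets, such that Algorithm 1 with $x_0=0$ and $B_0=I$ generates an infinite sequence satisfying*

1. *$x_k\to x_\infty$ and $\nabla f(x_\infty)\ne0$;*
2. *$y_k\cdot s_k\ge\mu\,s_k\cdot B_ks_k>0$ for all $k$.*

Powell's damping changes $y_k$ only if $y_k\cdot s_k<0.2\,s_k\cdot B_ks_k$. The following corollary is therefore immediate.

**Corollary 3.1.** *With the function, starting data and line search of Theorem 3.1, the following methods converge to a nonstationary point: (i) Powell's damped BFGS method; (ii) Algorithm 1 of [HAG18] on $\mathbb R^n$, with the standard retraction and transport, $\beta_k=1$ and threshold $\vartheta\equiv0$.*

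The algorithm is invariant under affine changes of variables, and extra variables can be added through a sum of squares. It therefore suffices to treat $n=195$ with any convenient $x_0$ and $B_0$.

## 4 Preliminaries

The proof first prescribes $\alpha_k$ and $y_k$, which determine $x_k$, $g_k$ and $B_k$. A function that produces these data is constructed afterwards.

### 4.1 Frames

A *frame* of $B$ is a list of $n$ vectors, called *rows*, with $B=\sum rr^T$. Signs of rows are immaterial, and two rows may be replaced by any orthogonal combination of them. This is called a *rotation*. A frame is *aligned* if one of its rows is $g/\sqrt h$, where $g$ is the current gradient. Lemma 4.1 is a version of the product form of the update [BGG73, Pow87].

**Lemma 4.1.** *(i) In an aligned frame, the step $s$ is orthogonal to all other rows, and the update replaces $g/\sqrt h$ by $y/\sqrt{y\cdot s}$.*

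*(ii) Let $a/\sqrt\lambda$ and $r$ be rows, let $\tau\neq0$, and put $\theta=\lambda/\tau^2$. These rows may be replaced by $(a+\tau r)/\sqrt{\lambda+\tau^2}$ and $a'/\sqrt{\lambda'}$, where*
$$a'=a-\theta\tau r,\qquad \lambda'=(1+\theta)\lambda=\theta(\lambda+\tau^2).$$

*Proof.* The vector $d$ that is orthogonal to the other rows and has $g\cdot d=-h$ solves $Bd=-g$. Hence the term subtracted in the update is $gg^T/h$. Part (ii) is the rotation with coefficients $(\sqrt\lambda,\tau)/\sqrt{\lambda+\tau^2}$. □

The operation in (ii) is called *folding $\tau r$ into $a$*.

Lengths are estimated as follows. If the directions of $v_0,\dots,v_{n-1}$ are within $1/(2\sqrt n)$ of distinct coordinate axes, then for every $s$,
$$|s|\le2\sum_i|v_i\cdot s|/|v_i|.\tag{2}$$

### 4.2 Convex Data

Function values are assigned by
$$f_{k+1}=f_k-D_k+b_k,\qquad b_k=(1-\kappa)\min\{y_k\cdot s_k,D_k\}.\tag{3}$$
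Thus $f_{k+1}\le f_k-\kappa D_k$, and the prescribed step satisfies (1).

Put $E_{kl}=f_l-f_k-g_k\cdot(x_l-x_k)$. For $k<l$, with $i,j$ ranging over $[k,l)$,
$$E_{kl}=\sum_ib_i+\sum_{i<j}y_i\cdot s_j,\qquad E_{lk}=\sum_i(y_i\cdot s_i-b_i)+\sum_{i>j}y_i\cdot s_j.\tag{4}$$
A finite set of data is called *$L$-convex* if $E_{kl}>0$ and $|g_k-g_l|^2\le LE_{kl}$ for all $k\ne l$. Lemma 4.2 is a strict form of the interpolation theorem of [THG17].

**Lemma 4.2.** *For $L$-convex data there is a convex $F\in C^\infty(\mathbb R^n)$ with $F(x_k)=f_k$, $\nabla F(x_k)=g_k$, $\|\nabla^2F\|\le L$, and $\nabla F\in\operatorname{conv}\{g_k\}$ everywhere.*

*Proof.* Let $\ell_k(x)=f_k+g_k\cdot(x-x_k)$ and consider the Moreau envelope
$$\Psi(x)=\min_z\Big\{\max_k\big[\ell_k(z)+|g_k|^2/(2L)\big]+\tfrac L2|x-z|^2\Big\}.$$
It is convex, and its gradient is $L$-Lipschitz with values in $\operatorname{conv}\{g_k\}$. At $z=x_k-g_k/L$, piece $k$ exceeds piece $l$ by $E_{lk}-|g_k-g_l|^2/(2L)>0$. Hence $\Psi=\ell_k$ near $x_k$. Convolve $\Psi$ with an even mollifier of small support. □

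A convex function that interpolates the data violates (1) at $\alpha_k/\varrho$ whenever
$$f_{k+1}+(1/\varrho-1)\,g_{k+1}\cdot s_k>f_k-\sigma D_k/\varrho.\tag{5}$$

### 4.3 Scales and Schedule

The iterates are grouped into *episodes*, indexed by $m$. Consecutive episodes are joined by a single *link step*. Cycle $j$ consists of the episodes $129j\le m<129(j+1)$. The construction starts with a sufficiently large cycle index. In episode $m$ of cycle $j$, put
$$\varepsilon=2^{-m},\quad\gamma=2^{-m(m-1)/2},\quad\Delta=\gamma^2/\varepsilon,\quad T=\exp(1.01^j),\quad\omega=\exp(-\sqrt{\log T}).$$
Thus $\gamma_{m+1}=\varepsilon_m\gamma_m$, and the next cycle has $T^{1.01}$ in place of $T$.

A quantity is *negligible* if it is $O(\omega^b)$ for a fixed $b>0$. The symbol $\nu$ denotes any such quantity. Negative powers of $T$ are negligible, whereas $\omega=T^{-o(1)}$. Since $m=O(\log\log T)$, a negligible quantity remains so after multiplication by fixed powers of $\varepsilon^{\pm1}$, $\gamma^{\pm1}$ and $\log T$.

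Between episodes, the frame consists of an *anchor row* $u/\sqrt\lambda$, an *auxiliary row* $r_A$, a *runner* $r_R$, 64 *work rows* and 128 *brakes*. Initially $u=e_0$, and every other row is a multiple of its own coordinate vector. Each episode will change $u$, and the direction of each row, by $O(\sqrt\varepsilon)$. These changes have an arbitrarily small sum. Hence (2) always applies to these directions and to $O(\sqrt\varepsilon)$ perturbations of them.

At the start of each cycle,
$$\lambda\asymp T^{-1.01},\quad|r_A|^2\asymp\varepsilon^2,\quad|r_R|^2\asymp\varepsilon,\quad|r|^2\le\varepsilon\ \text{(work rows)},\quad|r|^2\asymp T\ \text{(brakes)}.\tag{6}$$
The initial frame is chosen accordingly. Each episode *spends* one row, which ends with $|r|^2\asymp\varepsilon$. A cycle runs as follows.

| Episodes | Effect | Spent row |
|---|---|---|
| 65 softenings | Each work row gets $\lvert r\rvert^2\le T^{-1+o(1)}$. Last, the runner gets $\lvert r_R\rvert^2=T^{-1+o(1)}$. | An unused brake |
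| 63 amplifications | Of two work rows with $\lvert r\rvert^2\le T^{-k+o(1)}$, $1\le k\le2$, one gets $\lvert r\rvert^2=T^{-(7k+3)/8+o(1)}$ and the other $\lvert r\rvert^2\asymp\omega^2$. | An unused brake |
| 1 pump | Each brake gets $\lvert r\rvert^2=(1+\nu)T^{1.01}$, and $\lambda=(1+\nu)\lvert u\rvert^2T^{-1.0201}$. | The runner |

The episodes that spend a brake also reset $|r_A|^2$ to a value in $[\mu\varepsilon^2/2,\,2\varepsilon^2]$. All other sizes change by a factor $1+\nu$.

The amplifications are arranged in a binary tree with exponents $k_l=3-2(7/8)^l$. Since $k_0=1$, $k_5<2$ and $k_6>2.1$, they leave one work row $r_F$ with
$$|r_F|^2\le T^{-2.1}.\tag{7}$$
After the pump, (6) holds for the next cycle. Its constants do not deteriorate, because every size has been reset.

## 5 Construction of the Iterates

Each episode begins with a prescribed *entry gradient* of the form
$$u+\gamma\,r/|r|+\text{(a negligible combination of rows)},\tag{8}$$
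where $r$ is the row to be spent. It will be clear from the definitions that (8) does not depend on the row spent in the preceding episode. The last iterate and gradient of an episode are denoted by $x_*$ and $g_*$.

**Proposition 5.1.** *Each episode of the schedule can be carried out with the following properties.*

- **(P1)** *Every step has admissible $\alpha_k$ and $y_k\cdot s_k\ge\mu\alpha_kD_k$.*
- **(P2)** *A smooth convex $F_m$ interpolates its data, with $\|\nabla^2F_m\|\le C\varepsilon$ and $|\nabla F_m-g_*|\le C\gamma\sqrt\varepsilon$ on $\mathbb R^n$. Whenever $\alpha_k<1$, it violates (1) at $\alpha_k/\varrho$.*
- **(P3)** *Its iterates have diameter at most $C\gamma\varepsilon^{-3/2}$, and $u\cdot x$ varies negligibly over them.*
- **(P4)** *At $x_*$ the frame is aligned, with $h\ge\Delta/2$ and with $g_*/\sqrt h$ in place of the spent row $r$. The new vector $u^+$ of the anchor row satisfies $|u^+-u|\le\nu$ and*
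$$\big|g_*-u^+-\gamma r/|r|\big|\le C\gamma\sqrt\varepsilon .$$
*The remaining rows have the scheduled sizes, and their directions change negligibly.*

The proof occupies Sections 5.1–5.3. Iteration indices are local to each construction.

### 5.1 A Self-Similar Sequence of Unit Steps

Lemma 5.1 is used twice. It is related to the geometric behaviour of unit BFGS steps on quadratics studied in [Pow86].

**Lemma 5.1.** *Let an aligned frame contain a row $a/\sqrt{\lambda_a}$. Put*
$$q=g-a,\quad\theta=\lambda_a/h,\quad\chi=(1+\theta)\sqrt\mu,\quad q_k=\chi^kq.$$
*Take $N$ unit steps with $y_k=-\mu q_k$, followed by one unit step with $y_N=-q_N$. Then, for $k\le N$, the frame is aligned and contains $a_k/\sqrt{\theta h_k}$, where*
$$h_k=(1+\theta)^kh,\qquad a_k=g_k-q_k=a-\theta\sqrt\mu\sum_{i<k}q_i .$$
*The final gradient is $a_N$. The two rows involved end as $a_N/\sqrt{\theta h_N}$ and $\rho_N$, where*
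$$\rho_k=q_k/\sqrt{h_k}=(\mu(1+\theta))^{k/2}q/\sqrt h .$$
*Property (P1) holds. If $|\chi-1|\ge1/4$, then for $k<l$,*
$$E_{kl},E_{lk}\ge c\max_{k\le i<l}h_i,\qquad|g_l-g_k|\le C\max_{k\le i<l}|q_i|.\tag{9}$$
*In particular, the data are $C\max_i|\rho_i|^2$-convex.*

*Proof.* Since $a_k\cdot s_k=0$, we have $q_k\cdot s_k=-h_k$. For $k<N$ it follows that $y_k\cdot s_k=\mu h_k$ and that the new row is $r=\sqrt{\mu/h_k}\,q_k$. Then $g_{k+1}=a_k+(1-\mu)q_k=a_k+\sqrt{h_k}\,r$. Folding $\sqrt{h_k}\,r$ into $a_k$ gives the formulas at $k+1$.

The last step has $y_N\cdot s_N=h_N$ and produces the row $\rho_N$. All products $y_i\cdot s_j$ are positive, so (9) follows from (4) and a geometric sum. □

### 5.2 Episodes That Spend a Brake

Such an episode consists of an inner move, which is a softening or an amplification, followed by a release of the brake $r_b$.

**Entry.** Fold $\gamma r_b/|r_b|$ into $u$. The ratio $\theta$ in Lemma 4.1 is $T^{-0.01+o(1)}$. This gives an anchor row with $|u'-u|\le\nu$, and a row $v/\sqrt{\lambda_v}$ with
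$$v=u+\gamma r_b/|r_b|,\qquad\lambda_v\asymp\gamma^2/T .$$
Let $N_A$ be the least integer with $\mu^{N_A}(\Delta/\lambda_v)|r_A|^2\le\varepsilon^2$, and define $\theta_A$ by $(1+\theta_A)^{N_A+1}=\Delta/\lambda_v$. Then
$$N_A\asymp\log T,\qquad(\mu(1+\theta_A))^{N_A}\asymp1,\qquad\mu(1+\theta_A)\to1 .$$
Fold $\sqrt{\lambda_v/\theta_A}\,r_A$ into $v$. The result is a pair of rows $w/\sqrt{\lambda_w}$ and $v'/\sqrt{\theta_A\lambda_w}$, with
$$\theta_A\lambda_w=(1+\theta_A)\lambda_v,\qquad w-v'=\sqrt{(1+\theta_A)\lambda_w}\;r_A,\qquad\lambda_w=T^{-1+o(1)}.\tag{10}$$
The entry gradient is $w+\tau r_i$, where $\tau r_i$ is specified by the inner move.

The inner move leaves the rows of $u'$ and $v'$ unchanged and ends at an iterate $x_e$. It will satisfy (P1), it will satisfy (5) whenever $\alpha_k<1$, and it will have the following properties.

- **(I1)** At $x_e$ the frame is aligned, $h_e=(1+\nu)\lambda_w$, and $|g_e-w|\le\nu\sqrt{\lambda_w}$.
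- **(I2)** Its data are $C\varepsilon$-convex, and its iterates and gradients vary negligibly.
- **(I3)** For $k<e$, $|g_e\cdot(x_k-x_e)|\le\nu\sqrt{h_eE_{ek}}$.
- **(I4)** For $k<e$, $|(g_e-g_k)\cdot s|\le\nu\sqrt{E_{ke}}\,|s|$ whenever $s$ is orthogonal to the new row $r_i$.

Every inner step will be orthogonal to $u'$, to $v'$, and to some vector $a$ with $|a-w|\le\nu\sqrt{\lambda_w}$. The differences $v'-u'$ and $a-v'$ have the directions of $r_b$ and $r_A$ up to $\nu$, so they can be used in (2).

**Softening of $r_i$.** Put $h=(1+\omega)\lambda_w/\omega$. If $|r_i|^2\le h/\omega^2$, take $\tau=0$ and make no inner step. This case does not occur for the runner.

Otherwise take $\tau^2=\lambda_w/\omega$ and fold $\tau r_i$ into $w$. Lemma 5.1 applies with $\theta=\omega$ and $\rho_0=\sqrt{1+\omega}\,r_i$. Let $N$ be the least integer with $|\rho_N|^2\le h/\omega^2$. Then $N=O(\log T)$, $h_k=(1+\nu)h$ for $k\le N$, and the new row has $|\rho_N|^2=T^{-1+o(1)}$.

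All the vectors $a_k$ are within $C\omega|q|\le C\sqrt{\omega\lambda_w}$ of $w$, which gives (I1). By (2), the steps have total length at most $C\sum_k\sqrt h/|\rho_k|\le C\omega$. Together with (9), this gives (I2). Next,
$$|g_e\cdot s_j|=|(a_N-a_j)\cdot s_j|\le C\omega h\le C\lambda_w,\qquad E_{ek}\ge c\lambda_w/\omega .$$
Since $N\sqrt\omega$ is negligible, (I3) follows. Finally, $g_e-g_k$ is parallel to the new row, so (I4) holds.

**Amplification of $r_i$ by $r_j$.** Let $k\in[1,2]$ be the exponent in the schedule, and put
$$K=\min\{T^k,|r_i|^{-2},|r_j|^{-2}\}=T^{k+o(1)},\qquad Q=\sqrt{\lambda_w/(\omega K)}.$$
Choose $\tau$ with $|\tau r_i|=Q$, so that $\tau^2\ge\lambda_w/\omega$, and fold $\tau r_i$ into $w$. The frame is then aligned with $h_0\ge\lambda_w/\omega$. It contains a row $a/\sqrt{\lambda_a}$ with $|a-w|\le\omega Q$ and $\lambda_a=(1+\nu)\lambda_w$.

*First step.* Take the largest admissible $\alpha_0$ with $D:=\alpha_0h_0\le\omega Q$. Then $D=T^{-(k+1)/2+o(1)}$. Define
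$$X=\frac{a-g_0}{D},\qquad\Gamma=\omega^2K^{1/2}D^{1/4},\qquad\tau'=\frac{\omega\sqrt D}{|r_j|},\qquad V=(\Gamma-1)X+\frac{\tau'}{D}r_j .$$
The vector $X$ is parallel to $r_i$, with $X\cdot s_0=1$ and $1/\omega\le|X|=T^{o(1)}$. Moreover,
$$\Gamma=T^{(3k-1)/8+o(1)},\qquad\Gamma\sqrt D=T^{(k-3)/8+o(1)}.$$
Hence $|V|\asymp\omega/\sqrt D$, and $V$ has the direction of $r_j$ up to $\nu$. Prescribe
$$y_0=D(V+X),\quad\text{so that}\quad g_1=a+DV,\quad y_0\cdot s_0=\Gamma D .$$

In terms of the rows $y_0/\sqrt{\Gamma D}$ and $r_j$, the vector $DV$ has coefficients $c_1=(\Gamma-1)\sqrt{D/\Gamma}$ and $c_2=\tau'/\Gamma$. Put $H=c_1^2+c_2^2$. Then $H\ge c_2^2\ge\sqrt D/\omega^2$, so $\Gamma D/c_2^2$ is negligible. With $\delta=(\Gamma-1)D/(\Gamma c_2^2)$, a rotation replaces these two rows by $DV/\sqrt H$ and
$$\frac{c_2y_0/\sqrt{\Gamma D}-c_1r_j}{\sqrt H}=\frac{c_2}{\sqrt H}\sqrt{\frac D\Gamma}\,\big[(1-\delta)V+(1+(\Gamma-1)\delta)X\big]=\beta Y .$$
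Here $Y=V+\zeta X$, $\zeta=1+\nu$ and $\beta=(1+\nu)\sqrt{D/\Gamma}$.

Fold $DV$ into $a$. The frame is aligned again, with
$$\theta=\lambda_a/H\le T^{(k-3)/4+o(1)},\quad h_1=(1+\theta)H,\quad a'=a-\theta DV,\quad\lambda_a'=(1+\theta)\lambda_a .$$

*Second step.* Take the admissible $\alpha_1$ with $D':=\alpha_1H\in(\varrho D,D]$. Since $a'\cdot s_1=Y\cdot s_1=0$,
$$D_1=(1+\theta)D',\qquad DV\cdot s_1=-D',\qquad DX\cdot s_1=D'/\zeta .$$
Let $\eta\asymp\theta/\Gamma$ be the smaller root of
$$\eta(1-\eta)=\frac{\theta D'\beta^2}{(1+\theta)D^2},\tag{11}$$
and prescribe $g_2=a+D\eta Y$. Then $y_1=D(\eta Y-V)$ and $y_1\cdot s_1=D'$.

In terms of the rows $y_1/\sqrt{D'}$ and $\beta Y$, the vector $g_2-a'=D(\theta V+\eta Y)$ has coefficients $-\theta\sqrt{D'}$ and $(1+\theta)D\eta/\beta$. The norm $t$ of this pair is $(1+\nu)\theta\sqrt{D'}$. A rotation replaces the two rows by $\hat r=(g_2-a')/t$ and
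$$r_i^+=\frac1t\Big[\frac{(1+\theta)D\eta}{\beta\sqrt{D'}}\,y_1+\theta\sqrt{D'}\,\beta Y\Big]=\frac{\zeta\beta\theta\sqrt{D'}}{(1-\eta)t}\,X .$$
The coefficient of $V$ cancels by (11). Therefore $r_i^+$ is parallel to $r_i$, and
$$|r_i^+|^2=(1+\nu)\frac{D|X|^2}{\Gamma}=T^{-(7k+3)/8+o(1)} .$$

The row $\hat r$ has norm $\asymp\omega$ and the direction of $r_j$ up to $\nu$. A last rotation, of $a'/\sqrt{\lambda_a'}$ and $\hat r$, gives $g_2/\sqrt{h_2}$ and
$$r_j^+=\sqrt{\lambda_a'/h_2}\,\big(\hat r-(t/\lambda_a')a'\big),\qquad h_2=\lambda_a'+t^2 .$$
Here $t^2/\lambda_a'\asymp\theta D/H$ is negligible and $t/\lambda_a'\asymp\sqrt D/H\le\omega^2$. Hence $r_j^+$ has the required size and direction.

*Verification.* The vectors $a$, $a'$ and $g_2$ are within $\omega Q+C\theta\sqrt D\le\nu\sqrt{\lambda_w}$ of $w$. This gives (I1) with $e=2$. Direct substitution gives
$$y_0\cdot s_1=D'(1/\zeta-1),\qquad y_1\cdot s_0=-(\Gamma-1)D+O(\theta D).$$
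By (4), all six quantities $E_{kl}$ are at least $cD$. In particular, $E_{20}=\kappa D+\kappa D'+O(\theta D)$.

All gradient differences are at most $C\omega\sqrt D$, and (2) with the vectors $X$ and $V$ gives $|s_0|+|s_1|\le C\omega$. This proves (I2) and (I4). Property (I3) follows from $g_2\cdot s_0=O(\theta D)$ and $g_2\cdot s_1=-\theta D'$.

Property (P1) is immediate. Inequality (5) holds for the first step because $g_1\cdot s_0=(\Gamma-1)D$. It holds for the second because $\theta\to0$ and $\kappa<\sigma/\varrho$.

**Release.** Apply Lemma 5.1 at $x_e$ with $a=v'$ and $N=N_A$. By (10) and (I1), $\theta=(1+\nu)\theta_A$, and $\rho_0$ equals $\sqrt{1+\theta_A}\,r_A$ up to a negligible relative error. The choice of $N_A$ and $\theta_A$ yields
$$\chi\to\mu^{-1/2},\quad|\rho_k|\asymp\varepsilon,\quad\theta h_N=(1+\nu)\Delta,\quad\mu\varepsilon^2/2\le|\rho_N|^2\le2\varepsilon^2 .$$
The row $\rho_N$ is the new auxiliary row. Also $\sum_k|q_k|\le C\varepsilon\sqrt\Delta=C\gamma\sqrt\varepsilon$, which proves (P4).

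By (2), with the vectors $a_k-u'$ and $q$, we have $|s_k|\le C\sqrt{h_k}/\varepsilon$. Every step of the episode is orthogonal to $u'$. This proves (P3).

It remains to compare an inner iterate $k<e$ with a release iterate $l>e$. The identities
$$E_{kl}=E_{ke}+E_{el}+(g_e-g_k)\cdot(x_l-x_e),$$
$$E_{lk}=E_{le}+E_{ek}+(g_e-g_l)\cdot(x_k-x_e)$$
are used. By (9), $|x_l-x_e|\le C\sqrt{E_{el}}/\varepsilon$. Hence (I4) bounds the first cross term by $\nu\sqrt{E_{ke}E_{el}}$.

Next, $g_e-g_l=t_l(g_e-v')$ for a scalar $t_l$. Since $\chi^{2i}\asymp(1+\theta)^i$ for $i\le N$, (9) gives $t_l^2h_e\le CE_{le}$. The inner steps are orthogonal to $v'$, so (I3) bounds the second cross term by $\nu\sqrt{E_{le}E_{ek}}$.

Thus each left-hand side is at least half the sum of its first two terms, and the data of the whole episode are $C\varepsilon$-convex. Lemma 4.2 and (5) give (P2).

### 5.3 The Pump

Lemma 5.2 allows the next search direction to be prescribed. Write
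$$p=-B^{-1}g/h,\qquad G=B^{-1}-hpp^T,$$
so that $s=Dp$, $g\cdot p=-1$ and $Gg=0$. For a fixed matrix $Z$ with $n$ columns, put $P=Zp$ and $M=ZGZ^T$.

**Lemma 5.2.** *Let $\xi>0$ and $y=\xi\,(Z^Tz-(1-z\cdot P)g)$. Then $y\cdot s=\xi D$, and*
$$h_+=z\cdot Mz+D(1-\xi)^2/\xi,\qquad h_+(P_+-P)=(1-\xi)DP-Mz,\tag{12}$$
$$M_+=M+\xi DPP^T-h_+(P_+-P)(P_+-P)^T.\tag{13}$$

*Proof.* We have $y\cdot p=\xi$. With $d=Gy/\xi=GZ^Tz$, the inverse update reads
$$B_+^{-1}=G-dp^T-pd^T+(z\cdot Mz+D/\xi)\,pp^T .$$
Apply this to $g_+=g+y$, using $Gg_+=\xi d$, $d\cdot g_+=\xi\,z\cdot Mz$ and $p\cdot g_+=\xi-1$. The result is the formula for $h_+$ and $h_+(p_+-p)=(1-\xi)Dp-d$. Eliminating $d$ gives
$$G_+=G+\xi Dpp^T-h_+(p_+-p)(p_+-p)^T .$$
Multiplication by $Z$ completes the proof. □

**Entry.** Fold $\gamma r_R/|r_R|$ into $u$. This gives a row $g^\circ/\sqrt{h^\circ}$ with $h^\circ=T^{1+o(1)}$, and an anchor row $r_0=u'/\sqrt{\lambda'}$ with $|u'-u|\le\nu$. Let $Z$ be the matrix formed by the $n-1$ rows other than $g^\circ/\sqrt{h^\circ}$. By (7),
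$$\Pi:=T^{0.52}|r_F|\le T^{-0.53}.$$
The entry gradient is $g_0=g^\circ+\tau r_F$, where $\tau$ is the root of $\tau=-\Pi(h^\circ+\tau^2)$ nearest to zero. Then
$$h_0=h^\circ+\tau^2=(1+\nu)h^\circ,\qquad P_0=\Pi e_F,\qquad M_0=I-h_0\Pi^2e_Fe_F^T .$$
Choose $D\asymp T^{-1.03}$ and $\bar h\asymp1/\omega$ such that $D/h_0$ and $D/\bar h$ are admissible. Every step will have $D_k=D$ and $h_{k+1}=\bar h$.

**Prescribed directions.** The brakes and $r_0$ are treated one after another. For the row $r_i$ under treatment, a number $S$ is raised from $|r_i|^2\ge c\varepsilon$ to its target in equal increments $\iota\in[\omega^2/2,\omega^2]$. The target is $T^{1.01}$ for a brake and $T^{1.0201}$ for $r_0$.

Each increment takes a block of four steps, during which $P$ passes through
$$\Pi e_F,\quad-\Pi e_F+\delta e_i,\quad\Pi e_F+2\delta e_i,\quad-\Pi e_F+\delta e_i,\quad\Pi e_F,$$
where
$$4\bar h\delta^2=|r_i|^2\Big(\frac1S-\frac1{S+\iota}\Big).$$
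After all the blocks, one further step leads to $P=0$; for that step read $\delta=0$ below. The total number of steps is $N=T^{1.0201+o(1)}$. Therefore $ND$, $N\bar h\Pi^2$ and $h_0\Pi^2$ are negligible.

Let $\Lambda$ be diagonal, with entry $|r_j|^2/S_j$ for each treated row, where $S_j$ is its value at the start of the current block, and with all other entries equal to $1$. Over a block, the last terms in (13) sum to
$$-4\bar h\delta^2e_ie_i^T-16\bar h\Pi^2e_Fe_F^T,$$
because the mixed terms cancel. Furthermore $\sum_k|P_k|^2\le C/\bar h+N\Pi^2\le1$. As long as $\xi_k\le2D/\bar h$, the terms $\xi_kDP_kP_k^T$ thus have a sum of norm at most $D^2$. Since $\Lambda\succeq T^{-1.02}I$, it follows that
$$M_k=\Lambda^{1/2}(I+\mathcal E+\mathcal E')\Lambda^{1/2},\qquad\|\mathcal E\|\le\nu,\quad\|\mathcal E'\|\le T^{-1},\tag{14}$$
where $\mathcal E$ is supported on the coordinates $i$ and $F$. The coordinates of the auxiliary row and of the other work rows are never involved.

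**Solving for $y_k$.** For $\xi\in[D/(2\bar h),2D/\bar h]$, define $z$ by the second equation of (12), with $h_+=\bar h$ and the prescribed $P_+$. The vector $\Lambda^{-1/2}M_kz$ is supported on $\{i,F\}$ and has norm at most $C(\sqrt{\bar h\iota/S}+\bar h\Pi)$.

By (14), the vector $\Lambda^{1/2}z$ obeys the same bound, and its components outside $\{i,F\}$ are smaller by a factor $O(T^{-1})$. Since $|r_j|/\sqrt{\Lambda_{jj}}\le T^{0.52}$ for every $j$, this gives
$$z\cdot M_kz\le\nu\bar h,\qquad\sum_j|z_j||r_j|\le C\big(\sqrt{\bar h\iota}+\bar h\Pi\sqrt S\big)\le\nu.\tag{15}$$
By the intermediate value theorem, the first equation of (12) has a solution $\xi_k=(1+\nu)D/\bar h$. This defines $z_k$ and $y_k$ inductively. Property (P1) holds because $\xi_k/\alpha_k=\xi_kh_k/D\ge1-\nu$.

**Convexity.** We have $2\delta/|r_i|\le\sqrt{\iota/\bar h}/S\le\nu$ and $|z_F|\Pi\le\nu$. With (15), it follows that $z_k\cdot P_l$ is negligible for all $k,l$. Now
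$$y_k\cdot p_l/\xi_k=z_k\cdot P_l+(1-z_k\cdot P_k)\big(1-(g_k-g_l)\cdot p_l\big),$$
and $\sum_k\xi_k$ is negligible. Taking the maximum over $k,l$ shows first that the left-hand side is bounded, and then that it equals $1+\nu$. In the same way the gradients remain bounded. Hence
$$y_k\cdot s_l=(1+\nu)D^2/\bar h\quad\text{for all }k,l,\qquad|y_k|\le CD/\bar h .$$
By (4), $E_{kl}\ge c(k-l)^2D^2/\bar h$. The data are therefore $C\omega$-convex, and all gradients are within $\nu$ of $g^\circ$.

**Rejection of longer steps.** The quantity $\phi(x)=r_F\cdot(x-x_0)/(D\Pi)$ takes the values $0$ and $1$ alternately at the iterates. At $x_k+s_k/\varrho$ it equals $1/\varrho$ or $1-1/\varrho$.

Fix a smooth convex $\psi$ with bounded first and second derivatives that vanishes on $[0,1]$ and is at least $1/\varrho$ at these two points. Let $F_m$ be the interpolant of Lemma 4.2 plus $D\psi(\phi(x))$. The added term has gradient $O(T^{-0.52})$ and Hessian $O(T^{-0.01})$. By convexity,
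$$F_m(x_k+s_k/\varrho)\ge f_k-D/\varrho+D/\varrho=f_k .$$
This proves (P2).

For the displacement $\Delta x=x_k-x_0$, we have $|g^\circ\cdot\Delta x|\le2ND$ and $|r_F\cdot\Delta x|/|r_F|\le DT^{0.52}$. For every other row of $Z$, $|r_j\cdot\Delta x|/|r_j|\le ND$. By (2), with the vectors $u'$ and $g^\circ-u'$, the displacement is negligible. This proves (P3).

**Exit.** At the end $P=0$. In the coordinates given by $g_*$ and $Z$, the matrix $B^{-1}$ is therefore block diagonal, and
$$B=g_*g_*^T/\bar h+Z^TM^{-1}Z .$$
In (14), $\mathcal E$ now has only its $FF$ entry. Let $L$ be the inverse of the lower Cholesky factor of $I+\mathcal E+\mathcal E'$, with the coordinate $F$ ordered first. The rows of $L\Lambda^{-1/2}Z$ complete an aligned frame.

The row $r_F$ is multiplied by $1+\nu$. Each treated row becomes $(1+\nu)r_j/\sqrt{\Lambda_{jj}}+O(T^{-0.4})$, and the other rows are unchanged. With $\lambda^+=\lambda'\Lambda_{00}$, this is (P4). Proposition 5.1 is proven. □

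### 5.4 The Link Step

At $x_*$, take the largest admissible $\alpha$ with $D^*=\alpha h\le\Delta$. By (P4), $D^*\asymp\Delta$. Prescribe as the next gradient the entry gradient (8) of episode $m+1$. It is a combination of rows other than $g_*/\sqrt h$, so it is orthogonal to the step $s$. Thus $y\cdot s=D^*$, and the function value drops by exactly $\kappa D^*$. Property (P1) and inequality (5) follow.

By (P4) and $\gamma_{m+1}=\varepsilon\gamma$,
$$y=-\gamma r/|r|+O(\gamma\sqrt\varepsilon).$$
The new row $y/\sqrt{D^*}$ therefore has squared norm $\asymp\varepsilon$, and its direction differs from that of the spent row by $O(\sqrt\varepsilon)$. Finally $u^+\cdot s=0$, and (2) gives $|s|\le C\gamma/\varepsilon$. This closes the induction of Section 4.3.

## 6 Construction of the Cost Function

The functions $F_m$ are now joined by a smoothed maximum. Put $\ell_m=\gamma_m\varepsilon_m^{-3/2}$. All iterates from episode $m$ onward lie in a ball $\mathbb B_m$ of radius $C\ell_m$, so they converge to a point $x_\infty$. The vectors $u$ converge to some $u_\infty\ne0$, and $|u-u_\infty|$ is negligible in each episode. Note that
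$$\gamma_{m+1}\ell_m\asymp\gamma_m\ell_{m+1}\asymp\Delta_m\sqrt{\varepsilon_m}.\tag{16}$$

**Lemma 6.1.** *There are numbers $\delta_m\asymp\Delta_m$ such that, for $m<l$,*

- *$F_m\ge F_l+2\delta_m$ at the iterates of episode $m$;*
- *$F_l\ge F_m+2\delta_m$ at the iterates of episode $l$.*

*Proof.* Let $\varphi_m(x)=F_m(x)-u_\infty\cdot x$, and let $v_m$ be its value at the last iterate of episode $m$. By (P2) and (P4), $|\nabla\varphi_m|\le C\gamma_m$ everywhere.

At the first iterate of episode $m+1$, the function $\varphi_{m+1}$ equals $v_m-\kappa D_m^*+O(\nu)$. Summing the later changes and using (16) gives, for every $l>m$,
$$\varphi_l=v_m-\kappa D_m^*+O(\Delta_m\sqrt{\varepsilon_m})\quad\text{on }\mathbb B_m .$$

At the iterates of episode $m$ we have $\varphi_m\ge v_m-\nu$, by (P3) and the monotonicity of $f_k$. Along the link step, (P2) shows that $F_m$ drops by $D_m^*+O(\gamma_m\sqrt{\varepsilon_m}\cdot\gamma_m/\varepsilon_m)$. With (16), this gives
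$$\varphi_m=v_m-D_m^*+O(\Delta_m\sqrt{\varepsilon_m})$$
at all later iterates. Since $0<\kappa<1$ and $D_m^*\asymp\Delta_m$, the claim follows. □

*Proof of Theorem 3.1.* Fix a smooth convex $\pi$ with $\pi(t)=\max\{t,0\}$ for $|t|\ge1$. Define $\Phi_N^N=F_N$ and, for $m<N$,
$$\Phi_m^N=F_m+\delta_m\,\pi\big((\Phi_{m+1}^N-F_m)/\delta_m\big).$$
Then
$$\max_{m\le l\le N}F_l\le\Phi_m^N\le\max_{m\le l\le N}F_l+\sum_{l\ge m}\delta_l .$$
The gradient of $\Phi_m^N$ is a convex combination of the gradients of the $F_l$ with $l\ge m$, so it is within $C\gamma_m$ of $u_\infty$. With $d=\nabla\Phi_{m+1}^N-\nabla F_m$,
$$\nabla^2\Phi_m^N=(1-\pi')\nabla^2F_m+\pi'\,\nabla^2\Phi_{m+1}^N+(\pi''/\delta_m)\,dd^T.\tag{17}$$
Since $\gamma_m^2/\delta_m\asymp\varepsilon_m$, it follows that $0\preceq\nabla^2\Phi_m^N\preceq C\varepsilon_mI$.

Let $m_0$ be the first episode. Lemma 6.1 and $\sum_{l>m}\delta_l<\delta_m/2$ show that $\Phi_{m_0}^N=F_m$ near each iterate of each episode $m<N$.

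By the Arzelà–Ascoli theorem, there is a subsequence of $N$ along which every $\Phi_m^N$ converges locally in $C^1$. Iterate (17) from $m_0$ to $m-1$. This expresses $\nabla^2\Phi_{m_0}^N$ as a locally uniformly convergent sequence plus a term of norm at most $C\varepsilon_m$. As $m$ is arbitrary, these Hessians form a locally uniform Cauchy sequence.

The limit $\Phi$ of $\Phi_{m_0}^N$ is therefore convex and $C^2$, with bounded gradient and Hessian. It interpolates all the data, and $\Phi\ge F_m$ for every $m$.

Let $f$ be $\Phi$ plus a smooth nonnegative convex function that has bounded Hessian, grows quadratically, and vanishes on a ball containing $\mathbb B_{m_0}$ in its interior. Then $f$ has bounded level sets.

Each prescribed step satisfies (1), by (3). If $\alpha_k<1$, then $\alpha_k/\varrho$ violates (1), by (P2) within an episode and by (5) for a link step. Since $f$ is convex, every larger step size violates (1) as well. By induction, Algorithm 1 generates exactly the prescribed sequence. Statement 2 is (P1), and $\nabla f(x_\infty)=\lim g_k=u_\infty\ne0$. □

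## 7 Conclusion

It has been proven that, in dimension at least 195, the BFGS method with fixed-ratio Armijo backtracking can converge to a nonstationary point of a convex $C^2$ function with bounded Hessian and bounded level sets, with or without Powell's damping. Hence the curvature condition in [Pow76] cannot be replaced by backtracking, the uniform convexity in [BN89] cannot be weakened to convexity, and the threshold in [LF01, HAG18] cannot be dropped for convex problems.

The example concerns one starting point in exact arithmetic, and its scales are far beyond floating-point range. No attempt has been made to minimize the dimension. The construction does not settle the case of a Lipschitz continuous Hessian, or of line searches that choose trial steps by interpolation.
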